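# Identifying CASPER: A Short Proof by Reduction to Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditions in a tissue can affect both the ligand that reaches a cell and the activity of a pathway inside it. The CASPER model of Ni (2026) represents these conditions by one latent spatial field in three linear structural equations. Ni proved that all eight parameters are identifiable when the covariance of the field is known, positive definite, and not a multiple of the identity, the field has a positive loading on exposure, and the errors are homoskedastic with positive variances and independent of one another and of the field. We give a simpler proof under the same assumptions. One covariance formula recovers the covariances between the field and the three measurements, after which every parameter is a least-squares coefficient or a residual variance. When the covariance of the field is not diagonal, the same argument allows the error variances to differ arbitrarily across cells.

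**Keywords.** Identifiability; Latent variables; Least squares; Spatial confounding; Structural equation models.

## 1 Introduction

Cells signal to their neighbors through ligands and receptors, and spatial transcriptomics records the expression of both alongside the genes that respond. An association between ligand exposure and pathway activity need not be causal, because both may follow unmeasured local conditions. Ni (2026) introduced CASPER, a structural equation model (SEM) that treats these conditions as a random field. Its main theoretical result is that the distribution of the measurements determines the model parameters, under assumptions that we restate in Proposition 1.

Spatial structure has long been used to address unmeasured confounding. One line of work isolates variation in the exposure that the confounder does not share, usually at small spatial scales (Paciorek, 2010; Guan et al., 2023; Woodward et al., 2024). Another identifies the joint covariance of exposure and confounder within a parametric family and then corrects the regression for it (Schnell and Papadogeorgou, 2020; Tang et al., 2026). Ni's proof, the only proof of Proposition 1 that we know of, is closer to the first. It splits observed covariances into spatial and nonspatial parts and finds the direct effects by making the nonspatial parts of two residual covariances vanish. Separate calculations give the loadings and the error variances.

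We give a proof that treats all the parameters at once. If the field were measured, the model would consist of three ordinary regressions. A regression depends on its variables only through their covariances, so it is enough to recover the three covariances between the field and the measurements in a single cell. These can be read from the spatial part of the covariance between exposure and each measurement.

The ingredients are not new. The split into spatial and nonspatial parts is the one Ni uses. The plan of identifying the covariances of a latent variable and then treating it as observed is that of the two-step rule for SEMs (Bollen, 1989). It is also close to effect restoration from proxies (Kuroki and Pearl, 2014) and to the second line of work above. Our contribution is to carry out this plan for CASPER, where it takes two short paragraphs (Appendix A) and relies on none of the cited results.

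## 2 Method

We use the model and notation of Ni (2026). For receiver cell $i=1,\ldots,n$, the measurements are ligand exposure $X_i$, receptor expression $Z_i$, and pathway activity $Y_i$. The local conditions $U_i$ are unmeasured. Bold letters collect a variable across receivers, and $\operatorname{Cov}(\mathbf X,\mathbf Y)$ is the $n\times n$ matrix with entries $\operatorname{Cov}(X_i,Y_j)$.

**The SEM.** The measurements satisfy

$$
\begin{aligned}
X_i&=U_i\beta_{UX}+\epsilon_{X_i},\\
Z_i&=U_i\beta_{UZ}+\epsilon_{Z_i},\\
Y_i&=X_i\beta_{XY}+Z_i\beta_{ZY}+U_i\beta_{UY}+\epsilon_{Y_i}.
\end{aligned}
\tag{1}
$$

The $3n$ errors have mean zero and are independent of one another and of $\mathbf U$. They are homoskedastic if their variances $\sigma_X^2,\sigma_Z^2,\sigma_Y^2$ do not depend on $i$. The parameter vector is then

$$
\theta=(\beta_{UX},\beta_{UZ},\beta_{XY},\beta_{ZY},\beta_{UY},\sigma_X^2,\sigma_Z^2,\sigma_Y^2),
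$$

and $\beta_{XY}$ is the effect of ligand exposure.

**The spatial field.** The field $\mathbf U$ has mean zero and covariance matrix $\mathbf C$. In CASPER, $\mathbf C^{-1}$ is the Laplacian of a weighted neighbor graph plus a positive multiple of $\mathbf I$, and the field and errors are Gaussian. Like Ni's proof, ours needs neither this form of $\mathbf C$ nor normality.

**Identifiability.** A quantity is *identified* if it has the same value in any two models that satisfy the stated assumptions, share the matrix $\mathbf C$, and give the same distribution of $(\mathbf X,\mathbf Z,\mathbf Y)$.

**Proposition 1** (Causal Identifiability; Ni, 2026). *In model (1), let $\mathbf C$ be a known positive definite matrix that is linearly independent of $\mathbf I$. Let $\beta_{UX}>0$, and let the errors be homoskedastic with $\sigma_X^2,\sigma_Z^2,\sigma_Y^2>0$. Then every component of $\theta$ is identified.*

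The idea is to ask how much is lost by not measuring the field. Write $\mathbf W_i=(X_i,Z_i,Y_i)^\top$, and let $\boldsymbol\lambda=(\lambda_X,\lambda_Z,\lambda_Y)^\top$ collect the total effects of $U_i$ on the three measurements. Then

$$
\operatorname{Var}\begin{pmatrix}U_i\\ \mathbf W_i\end{pmatrix}
=\begin{pmatrix}\mathbf C_{ii}&\mathbf C_{ii}\boldsymbol\lambda^\top\\ \mathbf C_{ii}\boldsymbol\lambda&\operatorname{Var}(\mathbf W_i)\end{pmatrix}.
$$

The only unknown in this matrix is $\boldsymbol\lambda$. The spatial parts of the covariances with exposure give $\lambda_X\boldsymbol\lambda$, which determines $\boldsymbol\lambda$ because $\lambda_X=\beta_{UX}>0$. Least squares applied to the completed matrix returns $\theta$. Appendix A gives the full proof.

**Unequal error variances.** The proof uses homoskedasticity once, to separate $\mathbf C$ from the covariance of the exposure errors. Any other way of making that separation works equally well.

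**Proposition 2** (Unequal Error Variances). *In model (1), let $\mathbf C$ and $\beta_{UX}$ be as in Proposition 1, and allow each error its own unknown, finite, positive variance. Suppose that either (i) the exposure errors $\epsilon_{X_i}$ are required to have a common variance, or (ii) $\mathbf C$ is not diagonal. Then the five coefficients and all the error variances are identified.*

The proof is in Appendix B. Condition (ii) holds for the CASPER field whenever the neighbor graph has an edge of positive weight, since $\mathbf C^{-1}$ is then not diagonal and so neither is $\mathbf C$.

## 3 Discussion

The original proof is elementary and already fairly short, but it has three stages, each with its own calculations. It first obtains four parameters from $\operatorname{Var}(\mathbf X)$, $\operatorname{Var}(\mathbf Z)$, and $\operatorname{Cov}(\mathbf X,\mathbf Z)$. It then introduces the residuals $\mathbf Y-b\mathbf X-c\mathbf Z$ and shows that their covariances with $\mathbf X$ and $\mathbf Z$ are both proportional to $\mathbf C$ if and only if $(b,c)=(\beta_{XY},\beta_{ZY})$. Finally, two covariance identities for the true residual give $\beta_{UY}$ and $\sigma_Y^2$.

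Our proof replaces these stages with Equation (2) of Appendix A and the normal equations. The family of residuals and the argument in two directions disappear. We never evaluate a coefficient of $\mathbf I$ in an observed covariance, and we never expand $\lambda_Y$ in terms of $\theta$. The three instances of Equation (2) all appear in Ni (2026), whose main text notes that the product we call $\beta_{UX}\lambda_Y$ is identified. The proof there does not use that product. Here it supplies the covariance between the field and the outcome, which makes the reduction to regression possible.

Quantitative genetics suggests another route. Varona et al. (2024) convert the variance components of a multiple-trait mixed model into those of a recursive model by an $LDL^\top$ factorization. Adapted to model (1), this approach would recover the two $3\times3$ matrices that multiply $\mathbf C$ and $\mathbf I$ in the joint covariance, establish uniqueness of the factorization of the second, transform the first, and extract the loadings from the result. Our argument needs only one row of the first matrix.

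Both propositions concern the population distribution. In particular, Proposition 2 does not say that a fit assuming constant error variances is unbiased when they vary, and Ni's simulations show some bias in that situation. An estimator built on covariances between distinct cells, as in Appendix B, would be a natural subject for further study.

## References

K. A. Bollen. *Structural Equations with Latent Variables*. Wiley, 1989.

Y. Guan, G. L. Page, B. J. Reich, M. Ventrucci, and S. Yang. Spectral adjustment for spatial confounding. *Biometrika*, 110(3):699–719, 2023.

M. Kuroki and J. Pearl. Measurement bias and effect restoration in causal inference. *Biometrika*, 101(2):423–437, 2014.

Y. Ni. CASPER: Discovering spatially resolved causal cell-cell communications. arXiv:2611.31108, 2026.

C. J. Paciorek. The importance of scale for spatial-confounding bias and precision of spatial regression estimators. *Statistical Science*, 25(1):107–125, 2010.

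P. M. Schnell and G. Papadogeorgou. Mitigating unobserved spatial confounding when estimating the effect of supermarket access on cardiovascular disease deaths. *The Annals of Applied Statistics*, 14(4):2069–2095, 2020.

T. Tang, X. Li, and B. Li. Identifiability of treatment effects with unobserved spatially varying confounders. arXiv:2602.23291, 2026.

L. Varona, D. López-Carbonell, H. Srihi, C. Hervás-Rivero, Ó. González-Recio, and J. Altarriba. Equivalence of variance components between standard and recursive genetic models using LDL′ transformations. *Genetics Selection Evolution*, 56:33, 2024.

S. M. Woodward, M. Tec, and F. Dominici. An instrumental variables-like framework to unite spatial confounding methods. arXiv:2411.10381, 2024. Revised 2026.

# Supplementary Material

## A Proof of Proposition 1

Let $V$ stand for any of $X,Z,Y$. Substitution in (1) gives $\mathbf V=\lambda_V\mathbf U+\boldsymbol\eta_V$, where $\lambda_V$ is a scalar, $\lambda_X=\beta_{UX}$, and $\boldsymbol\eta_V$ is a linear combination of the three error vectors. By independence,

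$$
\operatorname{Cov}(\mathbf X,\mathbf V)=\beta_{UX}\lambda_V\,\mathbf C+\operatorname{Cov}(\boldsymbol\epsilon_X,\boldsymbol\eta_V),
\tag{2}
$$

and the last term is a multiple of $\operatorname{Var}(\boldsymbol\epsilon_X)$, hence of $\mathbf I$. As $\mathbf C$ and $\mathbf I$ are linearly independent, $\beta_{UX}\lambda_V$ is identified. For $V=X$ this product is $\beta_{UX}^2$, which gives $\beta_{UX}>0$ and then each $\lambda_V$. Fix a receiver $i$. Since $\operatorname{Var}(U_i)=\mathbf C_{ii}$ and $\operatorname{Cov}(U_i,V_i)=\lambda_V\mathbf C_{ii}$, the covariance matrix of $(U_i,X_i,Z_i,Y_i)$ is identified.

Each equation in (1) has the form $V_i=\mathbf b^\top\mathbf G+\epsilon_{V_i}$, where $\mathbf G$ is $U_i$ or $(U_i,X_i,Z_i)^\top$ and is uncorrelated with $\epsilon_{V_i}$. The matrix $\operatorname{Var}(\mathbf G)$ is invertible, because $U_i$, $X_i-\beta_{UX}U_i$, and $Z_i-\beta_{UZ}U_i$ are uncorrelated and have positive variances. Therefore

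$$
\mathbf b=\operatorname{Var}(\mathbf G)^{-1}\operatorname{Cov}(\mathbf G,V_i),
\qquad
\operatorname{Var}(\epsilon_{V_i})=\operatorname{Var}(V_i-\mathbf b^\top\mathbf G).
\tag{3}
$$

These formulas express all of $\theta$ in terms of the identified covariance matrix. ∎

## B Proof of Proposition 2

Equation (2) still holds, and its last term is still a multiple of the diagonal matrix $\operatorname{Var}(\boldsymbol\epsilon_X)$. Under (i), that term is a multiple of $\mathbf I$, so $\beta_{UX}\lambda_V$ is identified as before. Under (ii), choose $j\ne k$ with $\mathbf C_{jk}\ne0$. The $(j,k)$ entry of (2) gives

$$
\beta_{UX}\lambda_V=\operatorname{Cov}(X_j,V_k)/\mathbf C_{jk}.
$$

The remainder of Appendix A does not use homoskedasticity and applies to every receiver $i$. Equation (3) thus identifies the five coefficients and the three error variances at each receiver. ∎
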